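# Universal Dynamics of Incremental Multi-Agent Boltzmann Q-Learning in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-player zero-sum games, the usual deterministic model of Boltzmann Q-learning converges to a unique equilibrium and does not depend on the discount factor. Goll, Heitzig and Barfuss showed that the incremental algorithm obeys different equations, and found that discounting makes it oscillate in the Prisoner's Dilemma. We prove that in zero-sum games it can approximate arbitrary dynamics, with an arbitrary dependence on the discount factor.

Fix a temperature, an accuracy, and a smooth family of vector fields $v_\gamma$, $0\le\gamma\le\bar\gamma<1$, that point into a compact region in the interior of a simplex. We construct an open set of zero-sum matrix games and a grouping of the first agent's actions, such that the group probabilities follow $v_\gamma$ when the agents discount with $\gamma$. This means that they stay close to an orbit of $v_\gamma$ on every sufficiently late time window of a prescribed length. With learning rates proportional to $t^{-\kappa}$, $1/2<\kappa\le1$, this happens with probability one from every initialisation. Conversely, the deterministic model reproduces every orbit segment of that length from some initialisation. The games depend on the temperature and have very many nearly identical actions.

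## 1 Introduction

Independent Q-learning [1, 2] lets each agent run a single-agent algorithm while the other agents are learning too. Much of its theory rests on a deterministic model of replicator type [3, 4]. That model updates all actions at the same rate, so it describes a frequency-adjusted variant of the algorithm [5].

Goll, Heitzig and Barfuss [6] studied the model in which each action is updated as often as it is played. It has the same equilibria, but their stability can differ. In the Prisoner's Dilemma they found long metastable phases and, numerically, a bifurcation to oscillations as the discount factor grows. Their work raises a general question: which conclusions of the usual model can be trusted for the algorithm itself?

Zero-sum games are the natural test, because the usual theory is strongest there. The replicator-type model converges globally at every positive temperature [7]. Convergence is also known for algorithms that divide the learning rate by the choice probability [8, 9], and there are finite-sample guarantees when policies are averaged separately [10]. For the unmodified rule without discounting, Cominetti, Melo and Sorin [11] proved convergence at sufficiently high temperature.

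We show that in sufficiently large zero-sum games the unmodified rule can be made to follow any smooth flow with a compact trapping region. One game can encode a whole family of flows, from which the discount factor selects. The result holds for the stochastic algorithm with decreasing learning rates, almost surely and from all initial $Q$-values.

The closest earlier results are Smale's embedding of arbitrary flows in competitive systems [12] and the theorem of Andrade, Frongillo and Piliouras [13] that replicator dynamics can approximate arbitrary dynamics in matrix games. The latter games are not zero-sum. In zero-sum games, complex behaviour is known in the form of Hamiltonian chaos [14] and of volume expansion caused by finite steps [15]. These mechanisms do not let one prescribe the attractor. We know of no earlier universality theorem for learning in two-player zero-sum games.

The proof uses several established ideas: the sensitivity of logit choice to duplicated alternatives [16], players on separate timescales [17], averaging over a fast cycle [18], and control by fast vibrations [19].

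Section 2 defines the algorithm and its models. Section 3 states the theorem and explains the mechanism, and Section 4 discusses its scope. The appendices contain the proof.

## 2 Background and Problem

### 2.1 Independent Q-Learning in a Zero-Sum Game

Two agents repeatedly play a game with a finite payoff matrix $\mathbf R$. If they choose actions $a$ and $b$, agent 1 receives $R_{ab}$ and agent 2 receives $-R_{ab}$. Agent $i$ keeps a table $Q^i$ and draws its action $A^i(t)$, independently of the opponent's draw, from the Boltzmann policy

$$
\pi^i_a=\frac{e^{Q^i_a/T}}{Z^i},\qquad Z^i=\sum_{a'}e^{Q^i_{a'}/T}.
$$

After receiving the reward $R^i(t)$, it updates only the action it played:

$$
Q^i_a(t+1)=Q^i_a(t)+\alpha_t\,\delta_{A^i(t)a}\left[R^i(t)+\gamma V^i(t)-Q^i_a(t)\right],\qquad V^i=\max_aQ^i_a. \tag{1}
$$

Both agents use the same temperature $T>0$, discount factor $\gamma\in[0,1)$ and learning rates

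$$
\alpha_t=\alpha_0(t+1)^{-\kappa},\qquad 0<\alpha_0\le1,\quad \tfrac12<\kappa\le1. \tag{2}
$$

As in [6], we study the Boltzmann policy, which describes what the agents actually play.

### 2.2 Previous Deterministic Models

Write $r^1=\mathbf R\pi^2$ and $r^2=-\mathbf R^\top\pi^1$ for the expected rewards.

**Choice-probability-aware model.** The small-learning-rate limit of the model of [6] is

$$
\dot Q^i_a=\pi^i_a\left[r^i_a+\gamma V^i-Q^i_a\right]. \tag{3}
$$

Its right-hand side is the expected increment of (1) divided by $\alpha_t$. For $\gamma=0$ it is the dynamics of [11].

**Frequency-adjusted Q-learning (FAQL) model.** Deleting the factor $\pi^i_a$ in (3) gives the replicator-type model. In a zero-sum game it makes three predictions:

1. The policies converge to the unique logit equilibrium [7].
2. The discount factor has no effect on the policies.
3. A reward added equally to all of an agent's actions has no effect on the policies, even if it varies in time.

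The third prediction fails for (3), because frequently played actions absorb a common reward sooner than rare ones. Our construction is built on this effect.

## 3 A Universality Theorem for Independent Q-Learning

Partition the actions of agent 1 into $d$ groups. Let $z$ be the vector of probabilities that $\pi^1$ assigns to the groups. It lies in the simplex $\Sigma_d=\{z\in\mathbb R^d_{\ge0}:\sum_jz_j=1\}$.

We measure time $\tau$ in units of a constant $\lambda>0$. For the model, $\tau$ is the time of (3) divided by $\lambda$. For the algorithm, step $t$ occurs at $\tau=\lambda^{-1}\sum_{j<t}\alpha_j$, and $z$ is held constant between steps.

Let $v_\gamma$ be a vector field with forward flow $\varphi^\gamma$ on a region $U\subset\Sigma_d$, and let $\varepsilon>0$. We say that $z$ **follows $v_\gamma$ from time $\tau_0$** if for every $\tau\ge\tau_0$ there is a point $\hat z\in U$ with

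$$
\left|z(\tau+\tau')-\varphi^\gamma_{\tau'}(\hat z)\right|<\varepsilon\qquad\text{for all }0\le\tau'\le1/\varepsilon. \tag{4}
$$

**Theorem.** *Fix $T>0$, $\bar\gamma\in(0,1)$, $\varepsilon>0$ and $d\ge2$. Let $U$ be a non-empty compact region of full dimension, with smooth boundary, in the interior of $\Sigma_d$. Let $v_\gamma(z)$ be smooth in $(\gamma,z)\in[0,\bar\gamma]\times U$ and point strictly into $U$ on its boundary.*

*Then there are finite action sets, a partition of agent 1's actions into $d$ groups, a constant $\lambda>0$, and a non-empty open set of matrices $\mathbf R$ such that, in each of these zero-sum games and for every $\gamma\in[0,\bar\gamma]$:*

1. *For every $z_0\in U$ there are initial tables from which the model (3) has $|z(\tau)-\varphi^\gamma_\tau(z_0)|<\varepsilon$ for $0\le\tau\le1/\varepsilon$, and $z$ follows $v_\gamma$ from time $0$.*
2. *From Lebesgue-almost all initial tables, $z$ follows $v_\gamma$ from some time on under the model (3).*
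3. *From all initial tables, with probability one, $z$ follows $v_\gamma$ from some random time on under the algorithm (1)–(2).*

The first statement says that every prescribed orbit segment occurs. The other two say that, in the long run, nothing else does.

### 3.1 Consequences

Each of the following holds at any given temperature, in suitable zero-sum games. In all these games the FAQL model converges to one point that is independent of $\gamma$.

**Any dependence on the discount factor.** Let $\gamma\mapsto z_*(\gamma)$, $0\le\gamma\le\bar\gamma$, be a smooth curve in the interior of $\Sigma_d$. Take $U$ convex with the curve in its interior, and $v_\gamma(z)=z_*(\gamma)-z$. Then almost surely

$$
\limsup_{\tau\to\infty}|z(\tau)-z_*(\gamma)|\le\varepsilon+\sqrt2\,e^{-1/\varepsilon}.
$$

For example, the long-run probability of a set of actions can switch between nearly zero and nearly one any prescribed number of times as $\gamma$ increases.

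**Any flow on a closed manifold.** Embed the manifold in the interior of a simplex. Let $U$ be a thin tubular neighbourhood, and extend the flow by contraction in the normal directions. Almost surely, $z$ eventually stays near the manifold and moves along the flow in the sense of (4). Examples include knotted cycles, quasiperiodic tori and Anosov flows.

**Any number of long-run outcomes.** Let $U$ be a union of small balls, each contracted to its centre, with gaps larger than $2\varepsilon$. For each ball, the model has a solution that stays within $\varepsilon$ of it forever, although the game has only one logit equilibrium.

### 3.2 Cause of the Universal Behaviour

**Copies hide a payoff from the opponent.** Add a constant $c$ to one column of $\mathbf R$ and multiply the number of its copies by $e^{c/T}$. The total Boltzmann weight that a fully adapted agent 2 gives to this column does not change. Agent 1, however, now receives an extra $c$ whenever the column is played. With many such columns, a quickly adapting opponent pays agent 1 a common reward that approximates any smooth function of agent 1's policy.

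**A common reward drives an oscillator.** We give agent 1 one type of action with small total probability and a high update frequency. A suitable common reward makes its probability oscillate quickly and with small amplitude. The waveform can be made to depend on the rest of the policy.

**The waveform steers the policy.** The opponent responds to this oscillation, and its response affects the rewards of agent 1's other actions. These actions are updated slowly and feel only the average over a cycle. Changing the waveform controls all these averages independently. One scalar reward thus produces an arbitrary vector field.

Finally, the term $\gamma V^1$ acts as a second common reward, proportional to

$$
\beta=\frac{\gamma}{1-\gamma}.
$$

One further type of action stores $\beta$ in its probability, and the programmed field reads it from there.

## 4 Discussion and Conclusion

The discrepancy identified in [6] is not confined to social dilemmas or to simple oscillations. At a fixed temperature, a zero-sum game in which the FAQL model converges globally can make the incremental algorithm follow any prescribed flow. A convergence theorem for that algorithm must therefore use more than the zero-sum property and a positive temperature.

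The result has clear limits.

- The games are very large, and we give no bound on their size. They are built for a given temperature, so the theorem does not address $T\to0$ in a fixed game.
- Each agent has a strictly dominant action. It becomes greedy but is rarely played, because the other actions are so numerous. The theorem concerns the Boltzmann policy and not the greedy one.
- The approximation (4) holds on sliding windows. We do not claim a conjugacy of flows.
- The almost sure statement uses decreasing learning rates.

It would be interesting to know how many actions are needed for a given behaviour, and whether one fixed game can show it at all small temperatures.

# Appendix

Multiplying payoffs and $Q$-values by $T$ reduces the theorem to $T=1$, which we assume from now on. Put $\bar\beta=\bar\gamma/(1-\bar\gamma)$.

The proof passes through a finite sequence of limits. In each of them $\gamma$ may vary along a convergent sequence. By compactness, every parameter can therefore be chosen for all $\gamma\in[0,\bar\gamma]$ at once.

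## A A Property That Survives Approximation

A non-empty compact invariant set is *internally chain transitive* (ICT) if any two of its points are joined within it by chains of arbitrarily long orbit segments with arbitrarily small jumps. We use the following standard facts [20, 21].

- The $\omega$-limit set of a bounded orbit is ICT.
- An ICT set that meets the basin of an attractor lies in that attractor.
- If an ICT set contains finitely many equilibria, and a continuous function strictly decreases along all its other orbits, then it is a single equilibrium.
- An attractor of the flow restricted to an attractor is an attractor of the whole flow.

If flows converge uniformly on bounded time intervals, a Hausdorff limit of their ICT sets is ICT, since chains pass to the limit. The same argument applies to projections of ICT sets when the projected orbits converge to those of a limiting flow.

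By a *system* we mean a flow with a continuous read-out $z$ into $\Sigma_d$. A state is *good* if its orbit satisfies (4) at $\tau=0$ for some $\hat z\in U$. This is an open condition. A set is good if all its states are.

An *unstable orbit* is a hyperbolic equilibrium or hyperbolic periodic orbit with at least one unstable direction, near which the field is smooth. We call a system **faithful** if it has two properties.

- **(F1)** Every ICT set is good or is an unstable orbit.
- **(F2)** There are finitely many good forward orbits in the basin of a good attractor such that, for every $z_0\in U$, one of them has $|z(\tau)-\varphi^\gamma_\tau(z_0)|<\varepsilon$ on $[0,1/\varepsilon]$.

**Lemma 1.** *Consider systems*

$$
\dot\xi=k_jg_j(\xi,y),\qquad\dot y=h_j(\xi,y),\qquad k_j\to\infty,
$$

*where the smooth functions $g_j,h_j$ converge in $C^1$ on compact sets to smooth $g,h$. Assume that the read-outs converge locally uniformly to a function of $y$, and that all compact invariant sets lie in one bounded set. Call $\dot\xi=g(\xi,y)$, $\dot y=0$ the frozen flow. Assume one of the following.*

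*(i) There is no variable $\xi$, and $\bar h=h$. Here it suffices that the fields are locally Lipschitz and converge locally uniformly, with smoothness and $C^1$ convergence near the unstable orbits of $h$.*

*(ii) For each $y$, the frozen flow has a hyperbolic sink that attracts all solutions, and $\bar h(y)$ is the value of $h$ there.*

*(iii) For each $y$, the frozen flow is planar and has a hyperbolic source $\xi_*(y)$ and a hyperbolic cycle that attracts all other solutions. The field $\bar h(y)$ is the time average of $h$ over the cycle, and its ICT sets are good or equilibria. The only non-empty compact invariant set of $\dot y=h(\xi_*(y),y)$ is a hyperbolic sink.*

*If $\dot y=\bar h(y)$ is faithful, then so is system $j$ for large $j$. In cases (ii) and (iii), the orbits in (F2) lie near the sinks or cycles.*

*Proof.* Restrict $y$ to a large ball. The sinks or cycles form a normally hyperbolic attracting manifold $\Gamma$ of the frozen flow. In case (iii), the sources form a normally hyperbolic repelling manifold $\Gamma'$.

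In the time $k_j\tau$, system $j$ is a $C^1$-small perturbation of the frozen flow. Cut the perturbation off near the boundary of the ball. By Fenichel's theorem [22], the manifolds persist as $C^1$-close invariant manifolds $\Gamma_j,\Gamma_j'$. They keep their normal attraction or repulsion, and they contain every orbit that stays for all time in a fixed neighbourhood. In case (i), let $\Gamma_j$ be the whole space.

On $\Gamma_j$ we have

$$
\dot y=\bar h(y)+o(1), \tag{5}
$$

with convergence in $C^1$ (in case (i), in the stated sense). In case (iii) this needs a change of variable. Parametrise the cycles by a phase $\phi\in\mathbb R/\mathbb Z$ with frozen frequency $\Omega(y)$. On $\Gamma_j$,

$$
\dot\phi=k_j(\Omega(y)+o(1)),\qquad \dot y=h(\phi,y)+o(1).
$$

Choose a smooth periodic $u$ with $\Omega\,\partial_\phi u=h-\bar h$. Replacing $y$ by $y-u/k_j$ gives (5).

For (F2), take a small trapping neighbourhood of the good attractor of $\bar h$. By (5), its lift to $\Gamma_j$ is trapping and good for large $j$. It contains an attractor of system $j$, because $\Gamma_j$ attracts. Lift the initial states of the finitely many orbits to $\Gamma_j$. The lifted orbits stay close to the original ones until they have entered the trapping neighbourhood. This proves (F2).

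For (F1), suppose that along a subsequence there are ICT sets $C_j$ that are neither good nor unstable orbits. We may assume that they converge in the Hausdorff metric. In cases (ii) and (iii) the limit is ICT for the frozen flow, so it lies in $\Gamma$ or in $\Gamma'$. Hence $C_j$ lies in $\Gamma_j$ or in $\Gamma_j'$ for large $j$.

If $C_j\subset\Gamma'_j$, its $y$-projection converges to the sink in (iii). Then $C_j$ is the continuation of that sink in $\Gamma_j'$. This is an unstable orbit, because $\Gamma_j'$ repels.

If $C_j\subset\Gamma_j$, its projection converges to an ICT set of $\bar h$. If that set is good, so is $C_j$ for large $j$. Otherwise it is an unstable orbit. A hyperbolic closed orbit has a neighbourhood in which every $C^1$-close field has exactly one complete orbit, its hyperbolic continuation. This settles cases (i) and (ii).

In case (iii) the unstable orbit is an equilibrium. With $\phi/k_j$ as time, (5) becomes a time-periodic perturbation of $\bar h/\Omega$ that is small together with its $y$-derivative. Exponential dichotomies persist under such perturbations [23]. Hence exactly one solution stays in a fixed neighbourhood of the equilibrium, and it is periodic and hyperbolic, with the same number of unstable directions. So $C_j$ is again an unstable orbit. Every case contradicts the choice of $C_j$. ∎

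## B The Target System

Put $m=d+1$, and let $p$ range over the interior of $\Sigma_m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\mathbf 1^\perp$. We use the coordinate

$$
y=\Pi(1/p_1,\dots,1/p_m).
$$

This is a diffeomorphism onto $\mathbf 1^\perp$, since $\sum_a1/(y_a+c)=1$ has a unique solution $c>-\min_ay_a$, depending smoothly on $y$.

For a constant $x\in(0,1/2)$, define the read-out by giving probability $(1-x)p_a$ to group $a$ for $2\le a\le d$, and the remainder to group 1. We call

$$
\dot y=(1-x)\,\Pi\ln p \tag{6}
$$

the *free field*. It strictly decreases $|y|$ when $y\ne0$, because $1/p_a$ and $\ln p_a$ are oppositely ordered. Its linearisation at $0$ is $\dot y=-(1-x)y/m$.

**Lemma 2.** *For small $x$, there are smooth functions $\sigma^0(p),\sigma^1(p)\in\mathbb R^m$, compactly supported in the interior of $\Sigma_m$, such that*

$$
\dot y=(1-x)\,\Pi\left(\ln p-\sigma(p)\right),\qquad\sigma=\sigma^0+\beta\sigma^1, \tag{7}
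$$

*is faithful for all $\gamma\in[0,\bar\gamma]$. Its ICT sets are good or equilibria.*

*Proof.* Let $I\subset(-1,\infty)$ be a compact interval that extends slightly beyond both ends of $[0,\bar\beta]$. Extend $v$ smoothly in its parameter. On $U\times I$ consider

$$
\dot{\tilde z}=v_{s/(1+s)}(\tilde z),\qquad\dot s=\beta-s. \tag{8}
$$

This field is affine in $\beta$ and points strictly inward on all faces. Rounding the corners gives a smooth region $\tilde U\supset U\times[0,\bar\beta]$ into which it still points strictly.

Embed $\tilde U$ by $p_m=\rho(1+s)$ and $p_a=(1-p_m)\tilde z_a$ for $a\le d$. For small $\rho$ and $x$, the read-out is within $\varepsilon/2$ of $\tilde z$. All states of $U\times\{\beta\}$ are then good. The maximal invariant set in $\tilde U$ is an attractor inside this slice. A sufficiently fine finite net in the slice gives (F2).

It remains to extend the field. Take a ball $\mathbb B$ in $y$-space, centred at $0$ and containing $\tilde U$ in its interior. Every component of $\mathbb B\setminus\operatorname{int}\tilde U$ meets $\partial\tilde U$. Hence this manifold carries a Morse function with values in $[0,1]$, with regular levels $\partial\tilde U$ at $0$ and $\partial\mathbb B$ at $1$, and with no critical point of index zero [24, Theorem 8.1].

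Use (8) on $\tilde U$, the free field outside $\mathbb B$, and the negative gradient of the Morse function in between. Join them by partitions of unity in thin collars, where both fields being joined decrease the Morse function. The result differs from (6) by a compactly supported field that is affine in $\beta$, so it has the form (7).

Every compact invariant set lies in $\mathbb B$. An ICT set that meets $\tilde U$ lies in the good attractor. Any other ICT set is a critical point of the Morse function. It has positive index and is therefore an unstable equilibrium. ∎

## C An Oscillator with Programmable Averages

Write $S(\theta)=\sqrt{1-\theta^2}$. Choose linearly independent smooth even functions $J_1,\dots,J_m$ with compact support in $\{0<|\theta|<1\}$. For $\sigma\in\mathbb R^m$, set

$$
J=\sum_a\sigma_aJ_a,\qquad H_\sigma(\theta)=1-4\theta^2+\frac{J'(\theta)}{S(\theta)}.
$$

The last term is odd and is extended by zero. Consider the oscillator

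$$
\ddot\theta+D(\theta)\dot\theta+\theta=0, \tag{9}
$$

where $D$ is smooth, equals $-\mu H_\sigma$ on $[-3,3]$, and is positive elsewhere.

**Lemma 3.** *Let $\sigma$ range over a compact ball. For small $\mu>0$, the origin of (9) is a hyperbolic source, and a hyperbolic cycle near the unit circle attracts all other solutions. There is a smooth, odd, compactly supported $\psi_\mu:\mathbb R\to\mathbb R^m$, independent of $\sigma$, whose time average $\bar\psi_\mu(\sigma)$ over the cycle satisfies*

$$
\bar\psi_\mu(0)=0,\qquad \bar\psi_\mu(\sigma)\to\sigma\quad\text{in }C^1\text{ as }\mu\to0.
$$

*Proof.* **The cycle.** Let $E=A^2/2=(\theta^2+\dot\theta^2)/2$, so that $\dot E=-D\dot\theta^2$. For $A\le5/2$, the first-order energy gain per turn is

$$
2\mu\int_{-A}^AH_\sigma\sqrt{A^2-\theta^2}\,d\theta=\mu\pi A^2(1-A^2).
$$

In polar coordinates, the return map thus changes $\ln A$ by $\mu[\pi(1-A^2)+O(\mu)]$, where the bracket is smooth in $(A,\mu,\sigma)$. So this disc contains exactly one cycle. It is hyperbolic and attracts all non-zero solutions that start in $A\le2$. By the implicit function theorem, it extends smoothly to $\mu=0$ and to small negative $\mu$. The origin is a source because $D(0)=-\mu$.

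A solution with $A\ge2$ that crosses the strip $|\theta|\le1$ changes its energy by

$$
\mu\int_{-1}^1(1-4\theta^2)\sqrt{A^2-\theta^2}\,d\theta+O(\mu^2)\le\mu\left(-\frac{2A}3+\frac8{5A}\right)+O(\mu^2),
$$

uniformly in $A$. This is at most $-\mu/2$ for small $\mu$. Outside the strip $D>0$, so energy does not increase there. By LaSalle's principle, a solution cannot remain outside the strip forever. Hence every solution reaches $A\le2$.

**The averages.** Let $w(\theta;\mu)$ be the speed on the rising half of the cycle. Time reversal changes $\mu$ to $-\mu$. The speed on the falling half is therefore $w(\theta;-\mu)$, and the turning points are $\pm1+O(\mu^2)$.

On the rising half, $dE/d\theta=\mu H_\sigma w$ and $w=\sqrt{2E-\theta^2}$. On compact subsets of $(-1,1)$, this gives $E=\frac12+\mu E_1+\mu^2E_2+O(\mu^3)$, with

$$
E_1=\int_{-1}^\theta H_\sigma S=\theta S^3+J,\qquad E_2'=\frac{E_1E_1'}{S^2}.
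$$

The time spent per unit of $\theta$ during one cycle is

$$
\frac1{w(\theta;\mu)}+\frac1{w(\theta;-\mu)}=\frac2S+\mu^2\left(\frac{3E_1^2}{S^5}-\frac{2E_2}{S^3}\right)+O(\mu^3).
$$

Put $K(\theta)=\int_0^\theta\vartheta^2J(\vartheta)/S(\vartheta)\,d\vartheta$. The odd part of $E_1^2$ is $2\theta S^3J$. Integration by parts shows that the odd part of $E_2$ is $\theta SJ-2K$. The odd part of the coefficient of $\mu^2$ is thus

$$
\mathcal KJ=\frac{4\theta J}{S^2}+\frac{4K}{S^3}.
$$

The linear map $\mathcal K$ is injective. Indeed, $\mathcal KJ=0$ implies $K'=-\theta K/S^2$ with $K(0)=0$, so $K=0$ and $J=0$.

We can therefore choose smooth odd functions $\tilde\psi_a$, compactly supported in $(-1,1)$, with $\int\tilde\psi_a\,\mathcal KJ_b=2\pi\delta_{ab}$. The period is $2\pi+O(\mu)$. Hence the average of $\tilde\psi$ is a smooth function of $(\mu,\sigma)$ of the form $\mu^2\sigma+O(\mu^3)$. Taking $\psi_\mu=\tilde\psi/\mu^2$ gives the $C^1$ limit. For $\sigma=0$, the cycle is symmetric under $\theta\mapsto-\theta$, so the average vanishes. ∎

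Now replace $\sigma(p)$ in (7) by $\bar\psi_\mu(\sigma(p))$. The resulting field equals the free field outside $\mathbb B$ and converges to (7) in $C^1$. By Lemma 1(i), we can fix $\mu$ and $\psi=\psi_\mu$ such that

$$
\dot y=(1-x)\,\Pi\left(\ln p-\bar\psi(\sigma(p))\right) \tag{10}
$$

is faithful. By the proof of that lemma, its ICT sets that are not good are continuations of equilibria, and hence equilibria.

## D A Reduced Model of One Learner

Consider values $q_0,\dots,q_m$ and the system

$$
\dot q_a=k_aX_a\left(r_a(X)-q_a\right),\qquad X_a=\frac{e^{q_a}}{\sum_{b=0}^me^{q_b}}. \tag{11}
$$

Here $k_0=k=L^3$ for a large integer $L$, and $k_a=1$ for $a\ge1$. The read-out gives $X_a$ to group $a$ for $2\le a\le d$, and the remainder to group 1. Put

$$
\theta=L(X_0-x),\qquad p_a=\frac{X_a}{1-X_0}\quad(a\ge1).
$$

Let $\langle\cdot\rangle$ denote the mean under the probability measure on $\mathbb R$ given by

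$$
\nu_X(db)\propto\exp\Big[-\tfrac L2(b-\theta)^2-\sum_{a=1}^mX_a\psi_a(b)\Big]\,db. \tag{12}
$$

Substitute $b=\theta+b'/\sqrt L$, and regard $\theta,X_1,\dots,X_m$ as independent variables. This shows that

$$
\langle b\rangle-\theta=O(L^{-1/2}),\qquad\langle\psi\rangle-\psi(\theta)=O(L^{-1/2}), \tag{13}
$$

uniformly and together with first derivatives.

Let $c=x(1-x)$. Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals $1$ on $[-3,3]$. Define $f$ by $f(0,p)=0$ and

$$
cx\,\partial_\theta f(\theta,p)=\chi(\theta)\left[x+c(1-x)|p|^2+\mu c|p|\,H_{\sigma(p)}(\theta)\right], \tag{14}
$$

where $|p|$ is the Euclidean norm. The function $f$ is bounded, smooth and affine in $\beta$. We choose the rewards

$$
r_0=\frac{\chi_1(X_0)\,f(\theta,p)}L,\qquad r_a=r_0+L^2\langle b\rangle+\langle\psi_a\rangle\quad(a\ge1). \tag{15}
$$

The smooth cut-off $\chi_1$ equals $1$ on $[0,1/2]$ and vanishes near $1$, so $r$ is smooth on the closed simplex.

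**Lemma 4.** *For large $L$, the system (11) with rewards (15) is faithful.*

*Proof.* **Bounds on invariant sets.** A smooth function has zero time derivative wherever it attains an extremum on a compact invariant set. We apply this three times, with constants independent of $L$.

First, at an extremum of $q_0$ we have $q_0=r_0$. Hence $P=Lq_0$ is bounded.

Second, let $G=\ln\sum_{a\ge1}e^{q_a}$. Then $q_a=G+\ln p_a$ for $a\ge1$, and

$$
\dot G=(1-X_0)\sum_{a\ge1}p_a^2(r_a-q_a),\qquad \ln\frac{X_0}{1-X_0}=q_0-G. \tag{16}
$$

At an extremum of $G$ we get $G=L^2\langle b\rangle+O(1)$. If $\theta\ge1$ there, then $G\ge L^2/2$, and (16) gives $X_0<x$, a contradiction. The case $\theta\le-1$ is excluded in the same way. Thus

$$
G=G_*+O(1/L),\qquad G_*=\ln\frac{1-x}x,
$$

at both extrema, and hence everywhere on the set. By (16), $\theta$ is bounded.

Third, for $a\ge1$,

$$
\frac d{d\tau}e^{-q_a}=-(1-X_0)e^{-G}(r_a-q_a). \tag{17}
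$$

Maximise $e^{-q_a}-e^{-q_{a'}}$ over the set and over $a,a'\ge1$. At the maximum, $q_{a'}-q_a=r_{a'}-r_a$, which is bounded by (15). Also $q_{a'}\ge G-\ln m$ there. So the maximum is bounded, and $p$ stays in a fixed compact subset of the interior of $\Sigma_m$.

**Fast and slow variables.** Use the coordinates $\theta$, $P$ and

$$
y=\Pi\big(e^{G_*-q_a}\big)_{a\ge1}=e^{G_*-G}\,\Pi(1/p).
$$

All compact invariant sets lie in a fixed bounded set in these coordinates. On compact sets, $G\to G_*$ and $X_0\to x$ in $C^1$, so $p$ converges to the function $p(y)$ of Appendix B. Equations (11), (13), (16) and (17) give

$$
\begin{aligned}
\dot P&=k\left[x(f-P)+o(1)\right],\\
\dot\theta&=k\left[c\left(x(f-P)-(1-x)|p|^2\theta\right)+o(1)\right],\\
\dot y&=(1-x)\,\Pi\left(\ln p-\psi(\theta)\right)+o(1),
\end{aligned}
$$

with errors that vanish in $C^1$ on compact sets. The large term $L^2\langle b\rangle$ is absent from the last line because $\Pi$ annihilates it exactly.

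Eliminating $P$ from the frozen flow yields

$$
\theta''+\left[x+c(1-x)|p|^2-cx\,\partial_\theta f\right]\theta'+c^2|p|^2\theta=0.
$$

By (14), rescaling time by $c|p|$ turns this into (9) with parameter $\sigma(p)$. The average of the slow field over the cycle is (10). At the source we have $\psi(0)=0$, so the slow field there is the free field (6). Lemma 1(iii) applies. ∎

## E Construction of the Zero-Sum Game

Fix $L$ as in Lemma 4.

**Step 1: the rewards arise from a Boltzmann opponent.** Let $B_b=(-L^2b,\psi_1(b),\dots,\psi_m(b))$. Expanding the square in (12) gives

$$
\nu_X(db)\propto n(b)\,e^{-X\cdot B_b}\,db,\qquad n(b)=e^{-Lb^2/2-L^2xb}.
$$

The rewards (15) therefore have the form

$$
r(X)=\langle B_b\rangle+\left(e_0(X)+\beta e_1(X)\right)\mathbf 1,
$$

where $e_0,e_1$ are smooth scalar functions independent of $\gamma$.

We claim that $r$ can be approximated in $C^1$, uniformly in $\beta\in[0,\bar\beta]$, by

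$$
\tilde r(X)=\sum_bY_b(X)\left(B_b+\beta c_b\mathbf 1\right),\qquad Y_b(X)=\frac{n_be^{-X\cdot B_b}}{\sum_{b'}n_{b'}e^{-X\cdot B_{b'}}}, \tag{18}
$$

using finitely many vectors $B_b$, numbers $c_b$ and weights $n_b>0$.

First replace the integrals defining $\langle B_b\rangle$ by finite Riemann sums, with $c_b=0$. Call the resulting denominator $W(X)$. Finite linear combinations of exponentials are dense in $C^1$ on the simplex, since their divided differences approximate every polynomial. Choose vectors $D_j$ and numbers $g_j,g_j'$ such that

$$
\frac1W\sum_jg_je^{-X\cdot D_j}\approx e_0,\qquad\frac1W\sum_jg_j'e^{-X\cdot D_j}\approx e_1
$$

in $C^1$. Add further terms to (18) with

$$
B_j=D_j+\frac{g_j}\eta\mathbf 1,\qquad c_j=\frac{g_j'}\eta,\qquad n_j=\eta\,e^{g_j/\eta}.
$$

Since $X\cdot\mathbf 1=1$, we have $n_je^{-X\cdot B_j}=\eta e^{-X\cdot D_j}$. As $\eta\to0$, the denominator tends to $W$, and the new terms contribute the chosen approximation of $(e_0+\beta e_1)\mathbf 1$. This proves the claim.

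Compact invariant sets of (11) are bounded by the size of the rewards. By Lemma 1(i), we may thus fix (18) so that (11) is faithful with $\tilde r$ in place of $r$.

**Step 2: the payoff matrix.** Add an index $\bot$ with $B_\bot=-C\mathbf 1$ and $c_\bot=-C$. Choose $-C$ smaller than all other entries $B_{ab}$ and $c_b$. Let $M$ be a large integer and $\ell_a=\ln(k/k_a)$.

- Agent 1 has $M^2k/k_a$ copies of each row $a\in\{0,\dots,m\}$, and one further row $\top$.
- Agent 2 has $\lceil Mn_b\rceil$ copies of each column $b\ne\bot$, and one column $\bot$.
- The payoffs are $R_{ab}=B_{ab}-\ell_a$ and $R_{\top b}=c_b+\ln M$.

For $2\le a\le d$, group $a$ consists of the copies of row $a$. All remaining rows form group 1. Set $\lambda=M^2k$. For large $M$, the actions $\top$ and $\bot$ are strictly dominant.

**Step 3: copies synchronise.** For two actions of the same agent, (3) gives

$$
\frac d{dt}\left(e^{-Q^i_a}-e^{-Q^i_{a'}}\right)=\frac{(Q^i_a-Q^i_{a'})-(r^i_a-r^i_{a'})}{Z^i}. \tag{19}
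$$

For copies, this difference decays exponentially, uniformly on bounded sets. Copies therefore have equal values on every compact invariant set.

If $a$ strictly dominates $a'$, consider the maximum of the difference on such a set. There $Q^i_a-Q^i_{a'}=r^i_a-r^i_{a'}>0$, so the maximum is negative. Thus $\top$ and $\bot$ are the unique greedy actions on every compact invariant set.

We may therefore first study the smooth system in which copies are equal, $V^1=Q^1_\top$ and $V^2=Q^2_\bot$.

**Step 4: the limit $M\to\infty$.** Write

$$
Q^1_a=\beta\ln M+q_a-\ell_a,\qquad Q^1_\top=(1+\beta)\ln M+u.
$$

Define $X$ as in (11), and let $Y_b$ be the total probability of the copies of column $b$. Each copy of row $a$ has probability $(1-\pi_\top)k_aX_a/\lambda$, where

$$
\pi_\top=\frac{e^u}{M\sum_ae^{q_a}+e^u}.
$$

Since $\gamma(1+\beta)=\beta$, the equations in the time $\tau$ are

$$
\begin{aligned}
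\dot q_a&=(1-\pi_\top)\,k_aX_a\Big[\sum_bY_bB_{ab}+\gamma u-q_a\Big],\\
\dot u&=\lambda\pi_\top\Big[\sum_bY_bc_b-(1-\gamma)u\Big],\\
\dot Q^2_b&=\lambda\pi^2_b\Big[(1-\pi_\top)\,X\cdot(\ell-B_b)-\pi_\top(c_b+\ln M)+\gamma Q^2_\bot-Q^2_b\Big].
\end{aligned}
$$

Here $\pi^2_b$ is the probability of a single copy.

On compact invariant sets, the extremum argument bounds $u$ and then $q$ independently of $M$. Hence $\pi_\top=O(1/M)$, and the same argument bounds $Q^2_\bot$ and then the other $Q^2_b$.

On compact sets, $M\pi_\top$ and $M\pi^2_b$ converge in $C^1$ to positive smooth functions, while $\pi_\top\ln M\to0$. So $(u,Q^2)$ are fast variables, with speed $Mk$.

In the frozen flow, $Q^2_\bot$ converges to $(C+X\cdot\ell)/(1-\gamma)$. Each $Q^2_b$ then converges to $-X\cdot B_b$ plus a term independent of $b$. Hence $Y$ converges to the distribution $Y(X)$ of (18), and finally

$$
\gamma u\to\beta\sum_bY_b(X)c_b.
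$$

At this equilibrium the Jacobian is triangular with negative diagonal. The limiting slow field is (11) with rewards $\tilde r$. By Lemma 1(ii), the smooth system is faithful for large $M$. Fix such an $M$.

**Step 5: the full model and nearby games.** By Step 3, every ICT set of (3) is an ICT set of the smooth system. By (19), the directions that separate copies contract exponentially. Unstable orbits therefore remain hyperbolic in the full space, and attractors remain attractors. The orbits in (F2) lie near the frozen sinks, where $\top$ and $\bot$ are greedy, so they solve (3). Thus (3) is faithful.

The field (3) is locally Lipschitz, and it is smooth in $(Q,\mathbf R,\gamma)$ wherever the greedy actions are unique. Its compact invariant sets lie in the cube of radius $\max|R_{ab}|/(1-\gamma)$. By Lemma 1(i), the model is faithful for all matrices in an open neighbourhood $\mathcal O$ of the one constructed, and for all $\gamma\in[0,\bar\gamma]$. We take $\mathcal O$ small enough that $\top$ and $\bot$ remain strictly dominant.

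## F Proof of the Theorem

**The model.** Statement 1 follows from (F2).

Every forward orbit of (3) is bounded, because large cubes are forward invariant. Its $\omega$-limit set is ICT, so it is good or an unstable orbit. There are at most countably many hyperbolic closed orbits. The local stable manifold of an unstable orbit has measure zero, and the flow maps are locally bi-Lipschitz. Hence almost every initial state has a good $\omega$-limit set. Since goodness is an open condition, statement 2 follows.

**The algorithm.** Write (1) as

$$
Q(t+1)=Q(t)+\alpha_t\left(F(Q(t))+N_{t+1}\right),
$$

where $F$ is the field (3). Since $\alpha_t\le1$, the iterates are bounded and the $N_t$ are bounded martingale differences. Under (2), two published results apply.

- Almost surely, the interpolated iterates agree asymptotically with the flow of $F$ on windows of any fixed length, and their limit set is ICT [20, Propositions 4.1 and 4.2, Theorem 5.7].
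- An unstable orbit is the limit set with probability zero if, near it, $\mathbb E[(e\cdot N_{t+1})^+\mid Q(t)]$ is bounded away from zero over all unit vectors $e$ [25, 26]; see also [20, Theorem 9.1].

By (F1), it remains to verify this noise condition on a non-empty open subset of $\mathcal O$.

Consider the linear system

$$
(\zeta_a-\zeta'_b)R_{ab}=u_a-u'_b\qquad\text{for all actions }a,b. \tag{20}
$$

Call $\mathbf R$ *generic* if every solution has all $\zeta_a,\zeta'_b$ equal and all $u_a,u'_b$ equal. This is a maximal-rank condition on a matrix that is polynomial in $\mathbf R$. It thus holds on an open dense set as soon as it holds for one matrix.

Each agent has at least four actions. We can therefore colour the edges of the complete bipartite graph on the actions with $0$ and $1$ so that both colours form connected spanning subgraphs. To do so, split $K_{4,4}$ into two Hamiltonian cycles, attach each further vertex to it by an edge of each colour, and colour the remaining edges arbitrarily. For the corresponding $0$–$1$ matrix, the $0$-edges force all $u_a,u'_b$ to be equal. The $1$-edges then force all $\zeta_a,\zeta'_b$ to be equal. So the generic matrices in $\mathcal O$ form a non-empty open set.

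Take $\mathbf R$ in this set and a state $Q$ on an unstable orbit. Suppose that $e\cdot N_{t+1}$ has zero variance for some $e=(\zeta,\zeta')$. Every action pair has positive probability, so

$$
\zeta_a\left(R_{ab}+\gamma V^1-Q^1_a\right)+\zeta'_b\left(-R_{ab}+\gamma V^2-Q^2_b\right)
$$

is independent of $(a,b)$. This is an equation of the form (20). Hence all coordinates of $e$ have a common value $\zeta_*$, and $\zeta_*Q^1_a$ is independent of $a$. But $Q^1$ is not constant, since $\top$ is the unique greedy action. Therefore $e=0$.

The noise covariance is thus positive definite along the orbit. By compactness and continuity, it is uniformly positive definite nearby. A centred random variable $\Xi$ with $|\Xi|\le K$ satisfies $\mathbb E\,\Xi^+\ge\mathbb E\,\Xi^2/(2K)$, so the noise condition holds.

With probability one, the limit set of the algorithm is therefore a compact set of good states. On it, (4) holds with a uniform margin. Asymptotic agreement with the flow now gives statement 3. ∎

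## References

1. C. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.
2. M. Tan. Multi-agent reinforcement learning: independent vs. cooperative agents. *ICML*, 1993.
3. K. Tuyls, K. Verbeeck and T. Lenaerts. A selection-mutation model for Q-learning in multi-agent systems. *AAMAS*, 2003.
4. Y. Sato and J. Crutchfield. Coupled replicator equations for the dynamics of learning in multiagent systems. *Physical Review E* 67, 2003.
5. M. Kaisers and K. Tuyls. Frequency adjusted multi-agent Q-learning. *AAMAS*, 2010.
6. D. Goll, J. Heitzig and W. Barfuss. Deterministic model of incremental multi-agent Boltzmann Q-learning: transient cooperation, metastability, and oscillations. arXiv:2501.00160.
7. S. Leonardos, G. Piliouras and K. Spendlove. Exploration-exploitation in multi-agent competition: convergence with bounded rationality. *NeurIPS*, 2021.
8. D. Leslie and E. Collins. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization* 44, 2005.
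9. M. Sayin, K. Zhang, D. Leslie, T. Başar and A. Ozdaglar. Decentralized Q-learning in zero-sum Markov games. *NeurIPS*, 2021.
10. Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar and A. Wierman. A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games. arXiv:2303.03100.
11. R. Cominetti, E. Melo and S. Sorin. A payoff-based learning procedure and its application to traffic games. *Games and Economic Behavior* 70, 2010.
12. S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology* 3, 1976.
13. G. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
14. Y. Sato, E. Akiyama and J. D. Farmer. Chaos in learning a simple two-person game. *PNAS* 99, 2002.
15. Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in minmax optimization: chaos and butterfly effects of online learning in zero-sum games. *COLT*, 2019.
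16. G. Debreu. Review of R. D. Luce, Individual Choice Behavior. *American Economic Review* 50, 1960.
17. D. Leslie and E. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Annals of Applied Probability* 13, 2003.
18. L. Pontryagin and L. Rodygin. Approximate solution of a system of ordinary differential equations involving a small parameter in the derivatives. *Soviet Mathematics Doklady* 1, 1960.
19. S. Meerkov. Principle of vibrational control: theory and applications. *IEEE Transactions on Automatic Control* 25, 1980.
20. M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
21. C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.
22. N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana University Mathematics Journal* 21, 1971; and Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations* 31, 1979.
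23. W. Coppel. *Dichotomies in Stability Theory*. Springer, 1978.
24. J. Milnor. *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.
25. R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.
26. M. Benaïm and M. Hirsch. Dynamics of Morse–Smale urn processes. *Ergodic Theory and Dynamical Systems* 15, 1995.
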